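# A Short Proof of Strong Convergence of an Inertial Method for Split Monotone Variational Inclusions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Huang and Wang that an inertial Halpern iteration for a solvable split monotone variational inclusion problem converges strongly to the solution nearest to the anchor. We assume summable inertial terms and Wittmann's conditions on the anchoring weights. One inequality shows both that the iterates form a Cauchy sequence and that their limit is the nearest solution. No weak convergence, demiclosedness principle, projection theorem or implicit approximating curve is used. The proof covers the whole original range of step sizes except for three boundary cases, in each of which we show that the original statement is false.

**Mathematics Subject Classifications:** 47H09, 47H10, 47J25

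**Keywords:** Split monotone variational inclusion problem, Inertial method, Halpern iteration, Asymptotic radius, Hilbert space

## 1 Introduction and preliminaries

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. We write $L=\|A\|^2$, which is the spectral radius of $A^*A$. Consider maximal monotone operators $B_i:H_i\rightrightarrows H_i$ and mappings $f:H_1\to H_1$, $g:H_2\to H_2$.

The split monotone variational inclusion problem (SMVIP) of Moudafi [1] extends the split feasibility problem of Censor and Elfving [2]. It asks for a point of

$$\Omega:=\{x\in H_1:\ 0\in f(x)+B_1(x),\quad 0\in g(Ax)+B_2(Ax)\}. \tag{1.1}$$

With $J_\lambda^B:=(I+\lambda B)^{-1}$, put

$$U:=J_\lambda^{B_1}(I-\lambda f),\qquad T:=J_\lambda^{B_2}(I-\lambda g),\qquad M:=U\big(I-\gamma A^*(I-T)A\big). \tag{1.2}$$

For inverse strongly monotone $f,g$, suitable step sizes and $\Omega\ne\emptyset$, Moudafi showed that the iterates of $M$ converge weakly to a solution. In 2020, Huang and Wang [3, Theorem 2.1] obtained strong convergence by adding an inertial term, as in Alvarez and Attouch [4], and an anchor $u$, as in Halpern's iteration [5]

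$$x_{n+1}=\alpha_nu+(1-\alpha_n)Nx_n. \tag{1.3}$$

The basic convergence theorem for (1.3) with $N$ nonexpansive is due to Wittmann [6]. The proofs known to us first show that the iterates are bounded and that $x_n-Nx_n\to0$. They then continue in one of two ways.

The first way is to show that the fixed point set is closed and convex, project $u$ onto it, and prove $\limsup_n\langle u-p,x_n-p\rangle\le0$ for the projection $p$. This uses weak compactness, the demiclosedness principle and the variational characterization of $p$. It is the route of [3] and of the textbook proof [7, Theorem 30.1], recently formalized in [8]. Kohlenbach [9] and Ferreira, Leuştean and Pinto [10] removed weak compactness from this route, using an approximate projection argument instead.

The second way is to construct the implicit curve $z_t=tu+(1-t)Nz_t$, prove that it converges as $t\to0$, and compare $x_n$ with $z_t$. See Shioji and Takahashi [11] and, recently, Dumitru and Leuştean [12].

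Both ways construct a candidate for the limit separately from the iteration. In this paper we omit that construction and compare the iterates with a subsequence along which the distance to $u$ tends to its lower limit. This gives the Cauchy property directly (Steps 3 and 4 below). We are not aware of an earlier proof along these lines.

The individual tools are classical. The function $r$ in Step 3 is the asymptotic radius, which goes back to Edelstein [13], and it is well known that a nonexpansive map does not increase the asymptotic radius with respect to an approximate fixed point sequence. A Cauchy argument for the implicit curve is due to Halpern [5]. The estimates of Step 2 are the usual ones [6, 14], with the inertial term treated as an error, as in [3].

We now fix the terminology. Let $H$ be a real Hilbert space. The fixed point set of $N:H\to H$ is denoted by $\operatorname{Fix}(N)$. The equality $p=P_Cu$ means that $p$ is the unique point of $C$ nearest to $u$.

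**Definition 1.1.** A mapping $h:H\to H$ is *nonexpansive* if $\|hx-hy\|\le\|x-y\|$ for all $x,y$. It is *$\mu$-inverse strongly monotone*, where $\mu>0$, if

$$\langle hx-hy,x-y\rangle\ge\mu\|hx-hy\|^2\qquad\text{for all }x,y.$$

An operator $B:H\rightrightarrows H$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Bx$ and $b\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

By Minty's theorem (see [7]), $J_\lambda^B$ is single-valued and defined on all of $H$ when $B$ is maximal monotone and $\lambda>0$. We need this only to know that (1.2) is well defined.

The next two lemmas are known, and we include their proofs. The first is a form of the averagedness of the forward-backward operator (see [15]). The second is a form of the recursion lemma in [14].

**Lemma 1.2.** *Let $B:H\rightrightarrows H$ be maximal monotone, let $h:H\to H$ be $\mu$-inverse strongly monotone, and let $\lambda>0$. Put $R:=I-J_\lambda^B(I-\lambda h)$. Then $Rx=0$ if and only if $0\in hx+Bx$, and*

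$$\langle Rx-Ry,x-y\rangle\ge\Big(1-\frac{\lambda}{4\mu}\Big)\|Rx-Ry\|^2\qquad\text{for all }x,y\in H. \tag{1.4}$$

*Proof.* The equation $Rx=0$ means $x-\lambda hx\in x+\lambda Bx$, which gives the first assertion. For every $x$ we have $Rx-\lambda hx\in\lambda B(x-Rx)$. With $a=Rx-Ry$ and $b=hx-hy$, monotonicity of $B$ gives $\langle a-\lambda b,\,x-y-a\rangle\ge0$. Hence

$$\langle a,x-y\rangle\ge\|a\|^2-\lambda\langle a,b\rangle+\lambda\mu\|b\|^2=\Big(1-\frac{\lambda}{4\mu}\Big)\|a\|^2+\lambda\mu\Big\|b-\frac{a}{2\mu}\Big\|^2.\qquad\Box$$

**Lemma 1.3.** *Let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$, let $e_n\ge0$ with $\sum e_n<\infty$, and let $\{t_n\}$ be a bounded real sequence. If $s_n\ge0$ and*

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n+e_n$$

*for all large $n$, then $\limsup_n s_n\le\limsup_n t_n$.*

*Proof.* Fix $t>\limsup_n t_n$. For large $m$ and all $n\ge m$ we have $s_{n+1}-t\le(1-\alpha_n)(s_n-t)+e_n$, so

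$$s_{n+1}-t\le(s_m-t)\prod_{k=m}^n(1-\alpha_k)+\sum_{k\ge m}e_k .$$

The product tends to $0$ as $n\to\infty$ because $\sum\alpha_k=\infty$. Letting $n\to\infty$ and then $m\to\infty$ gives $\limsup_n s_n\le t$. $\Box$

## 2 Main Results

**Theorem 2.1.** *Let $B_1,B_2$ be maximal monotone, let $f$ and $g$ be $\beta_1$- and $\beta_2$-inverse strongly monotone, respectively, and suppose $\Omega\neq\emptyset$. Let $\lambda,\gamma>0$ satisfy $\lambda\le2\min\{\beta_1,\beta_2\}$ and $\gamma L\le1$, and exclude the case*

$$\lambda=2\beta_1=2\beta_2\quad\text{and}\quad\gamma L=1. \tag{2.1}$$

*With $M$ as in (1.2) and arbitrary $u,x_0,x_1\in H_1$, define*

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=Mw_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\qquad n\ge1,\end{cases} \tag{2.2}$$

*where*

*(i) $|\theta_n|\,\|x_n-x_{n-1}\|\le\delta_n$ and $\sum\delta_n<\infty$;*

*(ii) $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

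*Then $\{x_n\}$ converges strongly to $P_\Omega u$.*

*Proof.* **Step 1. $M$ is nonexpansive and $\operatorname{Fix}(M)=\Omega$.**

Put $R=I-U$, $S=I-T$ and $V=I-\gamma A^*SA$, so that $M=UV$. Let $\kappa_i=1-\lambda/(4\beta_i)\in[\frac12,1)$. Expanding the squares and using (1.4), we get

$$\begin{aligned}\|Ux-Uy\|^2&\le\|x-y\|^2-(2\kappa_1-1)\|Rx-Ry\|^2,\\ \|Vx-Vy\|^2&\le\|x-y\|^2-\gamma(2\kappa_2-\gamma L)\|SAx-SAy\|^2.\end{aligned}$$

Thus $M$ is nonexpansive. By Lemma 1.2, $\Omega=\{z: Rz=0,\ SAz=0\}\subseteq\operatorname{Fix}(M)$.

Conversely, let $Mx=x$ and choose $z\in\Omega$. Put $s=SAx$ and $d=\gamma A^*s$. Then $U(x-d)=x$, that is, $R(x-d)=-d$. Applying (1.4) to $S$ at $Ax,Az$, and then to $R$ at $x-d,z$, gives

$$\gamma\kappa_2\|s\|^2\le\langle d,x-z\rangle\le(1-\kappa_1)\|d\|^2\le(1-\kappa_1)\gamma^2L\|s\|^2 .$$

Now $(1-\kappa_1)\gamma L\le\frac12\le\kappa_2$, with equality throughout only in the case (2.1). Hence $s=0$. Therefore $d=0$ and $Rx=0$, so $x\in\Omega$.

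**Step 2. The iterates are bounded and $\|y_n-My_n\|\to0$.**

By (i), $\|w_n-x_n\|\le\delta_n$. For $z\in\Omega$ we thus have $\|y_n-z\|\le\|x_n-z\|+\delta_n$ and

$$\|x_{n+1}-z\|\le(1-\alpha_n)\|x_n-z\|+\alpha_n\|u-z\|+\delta_n .$$

By Lemma 1.3, $\{x_n\}$ is bounded, and hence so is $\{y_n\}$. Put $K=\sup_n\|u-y_n\|$, so that $\|x_{n+1}-y_n\|\le K\alpha_n$. For $n\ge2$, the identity

$$x_{n+1}-x_n=(1-\alpha_n)(y_n-y_{n-1})+(\alpha_n-\alpha_{n-1})(u-y_{n-1})$$

gives

$$\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+\delta_n+\delta_{n-1}+K|\alpha_n-\alpha_{n-1}|.$$

Lemma 1.3 with $t_n=0$ yields $\|x_{n+1}-x_n\|\to0$. Consequently

$$\|y_n-My_n\|\le\|w_n-y_n\|\le\delta_n+\|x_n-x_{n+1}\|+K\alpha_n\to0. \tag{2.3}$$

**Step 3. The main inequality.**

Let $\{q_j\}$ be any bounded sequence in $H_1$ with $\|q_j-Mq_j\|\to0$. Put

$$r(x):=\limsup_{j\to\infty}\|x-q_j\|,\qquad \ell:=\liminf_{n\to\infty}\|u-y_n\|.$$

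We claim that

$$\limsup_{n\to\infty}r(x_n)^2\le r(u)^2-\ell^2. \tag{2.4}$$

Since $\|y_n-q_j\|\le\|w_n-q_j\|+\|Mq_j-q_j\|$, we have $r(y_n)\le r(x_n)+\delta_n$. So $r(y_n)^2\le r(x_n)^2+C\delta_n$, where $C=\sup_n(2r(x_n)+\delta_n)<\infty$. In the identity

$$\|x_{n+1}-q_j\|^2=(1-\alpha_n)\|y_n-q_j\|^2+\alpha_n\|u-q_j\|^2-\alpha_n(1-\alpha_n)\|u-y_n\|^2,$$

keep $n$ fixed and take the upper limit in $j$. This gives

$$r(x_{n+1})^2\le(1-\alpha_n)r(x_n)^2+\alpha_n\big[r(u)^2-(1-\alpha_n)\|u-y_n\|^2\big]+C\delta_n .$$

The bracket is bounded and has upper limit $r(u)^2-\ell^2$, so Lemma 1.3 proves (2.4).

**Step 4. Two choices of $\{q_j\}$.**

First let $\{q_j\}$ be a subsequence of $\{y_n\}$ with $\|u-q_j\|\to\ell$. This choice is admissible by Step 2. Then $r(u)=\ell$, so (2.4) gives $r(x_n)\to0$. Since

$$\|x_n-x_m\|\le r(x_n)+r(x_m),$$

the sequence $\{x_n\}$ is Cauchy. Let $p$ be its limit. Then also $y_n\to p$, so $\|u-p\|=\ell$. By (2.3), $p\in\operatorname{Fix}(M)=\Omega$.

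Next take any $z\in\Omega$ and let $q_j=z$ for all $j$. Now (2.4) reads

$$\|p-z\|^2+\|u-p\|^2\le\|u-z\|^2 .$$

Thus $p$ is the unique point of $\Omega$ nearest to $u$. $\Box$

**Remark (the hypotheses).** In [3], $\theta_n=\min\{\theta,\delta_n/\|x_n-x_{n-1}\|\}$ when $x_n\ne x_{n-1}$ and $\theta_n=\theta$ otherwise, with $\theta>0$ and $\sum\delta_n<\infty$. This rule satisfies (i), and the further assumption $\delta_n=o(\alpha_n)$ made there is not needed. The condition $\alpha_n\in[0,1]$ is implicit in [3].

The step sizes in [3] range over $\lambda\in[0,2\min\{\beta_1,\beta_2\}]$ and $\gamma\in[0,1/L]$. Theorem 2.1 omits only $\lambda=0$, $\gamma=0$ and (2.1). Example 3.1 shows that the statement is false in each of these cases.

**Remark (the method).** Theorem 2.1 contains Wittmann's theorem for an arbitrary nonexpansive $N:H_1\to H_1$ with a fixed point. Indeed, $f=I-N$ is $\frac12$-inverse strongly monotone. Taking $H_2=H_1$, $A=I$, $B_1=B_2=0$, $g=0$, $\beta_1=\frac12$ and $\beta_2=\lambda=\gamma=1$ gives $M=N$. Arguments that require $M$ to be averaged with a constant less than $1$ therefore cannot cover the full range of step sizes.

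For a constant sequence $\{q_j\}$, the identity in Step 3 already appears in [3, (2.11)], but its negative term is not exploited there. Keeping this term, and letting $q_j$ run through the iterates, is what replaces the projection and weak compactness arguments.

When $f=0$ and $g=0$, the solution set becomes

$$\Gamma:=\{x\in H_1:\ 0\in B_1(x),\ 0\in B_2(Ax)\},$$

and we recover [3, Corollary 2.2] for positive step sizes.

**Corollary 2.2.** *Let $B_1,B_2$ be maximal monotone with $\Gamma\ne\emptyset$, and let $\lambda,\gamma>0$ with $\gamma L\le1$. Define $\{x_n\}$ by (2.2) with*

$$M=J_\lambda^{B_1}\big(I-\gamma A^*(I-J_\lambda^{B_2})A\big).$$

*If (i) and (ii) hold, then $\{x_n\}$ converges strongly to $P_\Gamma u$.*

*Proof.* The zero mapping is inverse strongly monotone with every positive constant. Apply Theorem 2.1 with $\beta_1=\beta_2=\lambda$. $\Box$

## 3 Numerical examples

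The following examples concern the boundary of the step size range, and their iterates can be computed exactly. In both, $H_1=H_2=\mathbb R$, $A=I$, $B_1=B_2=0$ and $u=x_0=x_1=1$. Thus $L=1$ and both resolvents are the identity, also for $\lambda=0$.

**Example 3.1.** Let $f(x)=cx$ with $c\in\{0,1\}$, let $g(x)=x$, and take $\beta_1=\beta_2=1$. Then $\Omega=\{0\}$ and

$$Mx=(1-c\lambda)(1-\gamma\lambda)x.$$

Each of the following choices gives $M=I$.

| Excluded case | $c$ | $\lambda$ | $\gamma$ |
|---|---|---|---|
| $\lambda=0$ | $1$ | $0$ | $1/2$ |
| $\gamma=0$ | $0$ | $1$ | $0$ |
| (2.1) | $1$ | $2$ | $1$ |

For all $\{\theta_n\}$ and $\{\alpha_n\}$, the iteration (2.2) then gives $x_n=1$ for every $n$, whereas $P_\Omega u=0$.

**Example 3.2.** Let $f(x)=x$, $g=0$, $\beta_1=1$, $\beta_2=2$, $\lambda=2$ and $\gamma=1$. Then $\Omega=\{0\}$ and $M=-I$. Both step sizes are at their upper endpoints, but (2.1) does not hold. With $\theta_n=0$ and $\alpha_n=1/(n+1)$, the iteration becomes $(n+1)x_{n+1}=1-nx_n$. Hence $x_n=1/n$ for odd $n$ and $x_n=0$ for even $n\ge2$, so $x_n\to0=P_\Omega u$.

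**Remark 3.3.** By Example 3.1, none of the three exclusions in Theorem 2.1 can be dropped. Example 3.2 is an endpoint case covered by the theorem in which the unanchored iterates $M^nx_1$ do not converge.
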